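# Minimax rate exponents for transporting prediction model performance under an unknown exponential tilt, using unlinked target outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating the risk of a prediction model in a target population. Linked covariates and outcomes are sampled from a source population. The target population supplies a sample of covariates and a separate, unlinked sample of outcomes, all three samples having size $n$. The conditional outcome distribution in the target is assumed to be an exponential tilt of that in the source, but the size and shape of the tilt are unknown. We take variables in unit cubes (the outcome may also be finite-valued), densities bounded above and below, a Hölder-smooth covariate–outcome association, and a Hölder-smooth loss that is not additive in the covariates and the outcome. We show that the minimax error is $n^{-\min\{1/2,\,\zeta_X,\,\zeta_Y\}+o(1)}$, where $\zeta_X=(s_X+\alpha_X)/d_X$ and $\zeta_Y=(s_Y+\alpha_Y)/d_Y$. Here $d$ denotes dimension, $s>0$ the smoothness of the association and the loss, and $\alpha\ge0$ the smoothness of the selection weights. The two dimensions do not add, and the marginal densities need no smoothness. The exponent is attained by a sample-split form of raking. When both ratios exceed $1/2$, the estimator is asymptotically normal, and it is efficient at interior points of the model. For a scalar outcome and a monotone tilt, the exponent is the same as when conditional transportability is known to hold.

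## 1 Introduction

A prediction model is usually evaluated in one population and used in another. If the outcome is independent of the population given covariates, the model's risk in the target population can be estimated without target outcomes [2, 3]. This conditional transportability condition is often doubtful. Steingrimsson, Robertson and Dahabreh [1] replace it with an exponential tilt of the conditional outcome distribution by a factor $e^{\eta q(y)}$. The analyst chooses an increasing function $q$, and can anchor $\eta$ using the mean outcome in the target population.

That proposal leaves two difficulties. For a non-binary outcome, $q$ must still be guessed. Moreover, the large-sample theory treats $\eta$ as fixed, whereas an anchored $\eta$ depends on an estimated outcome model. Registries often provide the whole target outcome distribution, without linkage to covariates, and this information identifies the entire tilt. We ask what it costs, statistically, to learn the tilt from such data.

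The identification result is classical. It underlies raking [4, 5] and the additive attrition model of Hirano et al. [6]. In domain adaptation the same model is called factorizable joint shift [7]. Bhattacharya [8] developed sieve inference with smooth selection functions, and Franguridi et al. [9] apply raking to estimated densities. Debouchage et al. [10] give total variation error bounds for transferring a sampled coupling to new marginals. Bickel, Ritov and Wellner [11] obtained efficient estimators when the known marginals are those of the sampled population itself, so that no weights have to be learned. To our knowledge, neither the minimax exponent nor the smoothness threshold for root-$n$ estimation has been determined when both weights are unknown.

Here, we determine both, under the boundedness and smoothness conditions of Sections 3 and 4. In terms of the exponent, the problem is exactly as hard as the harder of two special cases: a shift in the covariates alone and a shift in the outcome alone. In particular, root-$n$ inference is possible with no smoothness of either weight, provided the association and the loss are smooth enough. The main observation is that a raking step depends on the previous weight only through its integrals against smooth functions. These integrals can be estimated far more accurately than the weight itself, and their errors contract under iteration.

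Several ingredients come from earlier work. For a single unknown weight, the root-$n$ threshold is due to Robins et al. [12, 13]. Liu et al. [14] attain it without smoothness of the covariate density by expanding an inverse Gram matrix. Our inner iteration is a sample-split version of such an expansion; see also [15]. Contraction of exact raking is known [16], and fresh batches have been used in Sinkhorn iterations with a known cost [17]. Our lower bound uses moment matching [18, 19] with a rough density. Lower bounds based on rough densities have recently been obtained for related functionals (see [20] and the works of Park and of Hou and Li discussed in [21]), and we claim no novelty for that device.

## 2 Goals of the analysis, study design, and data structures

The covariate vector $X$ takes values in $\mathcal X=[0,1]^{d_X}$. The outcome $Y$ takes values in $\mathcal Y$, which is either $[0,1]^{d_Y}$ or a finite set. We write $dx$ and $dy$ for the uniform probability measures on these spaces.

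Let $P$ be the distribution of $(X,Y)$ in the source population ($S=1$). Let $Q$ be its distribution in the target population ($S=0$), with marginals $Q_X$ and $Q_Y$. We observe three independent random samples of size $n$:
$$
(X_i,Y_i)\sim P,\qquad X_i'\sim Q_X,\qquad Y_i''\sim Q_Y .
$$
The first two form the non-nested design of [1], and the third is the external outcome information. Section 6 also covers known $Q_Y$.

The prediction model $h$ was fitted on other data and is treated as fixed. It need not be correctly specified. Let $L(x,y)$ be its loss, for example $\{y-h(x)\}^2$. The target parameter is the risk
$$
\phi=E_Q[L(X,Y)].
$$
We call $L$ *additive* if it is a function of $x$ plus a function of $y$. In that case the two target samples suffice to estimate $\phi$.

## 3 Identification

### 3.1 Identifiability conditions

Fix a constant $M\ge2$.

**A1. Unknown tilt.** $dQ/dP=a(x)b(y)$ for unknown functions $a$ and $b$.

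**A2. Positivity.** $P$ has density $u(x)v(y)k(x,y)$, and the unknown measurable functions $a,b,u,v,k$ take values in $[1/M,M]$.

Condition A1 says that $Q(dy\mid x)\propto b(y)P(dy\mid x)$. This is the model of [1] with $b=e^{\eta q}$, except that $\eta$ and $q$ are now unspecified.

### 3.2 Identification of measures of model performance

The following facts are known [5, 6, 11]. Appendix A gives a short proof, whose ingredients we need later.

**Proposition 1.** *Under A1 and A2, $Q$ is determined by $(P,Q_X,Q_Y)$. For bounded $L$, there are bounded functions $f$ and $g$ such that $R=L-f(X)-g(Y)$ satisfies*
$$
E_Q[R\mid X]=E_Q[R\mid Y]=0 .
$$

## 4 The statistical model

### 4.1 Smoothness conditions

For $s>0$, let $j$ be the largest integer strictly below $s$. The $s$-Hölder norm of a function is the maximum of the supremum norms of its derivatives up to order $j$ and the $(s-j)$-Hölder seminorms of its derivatives of order $j$.

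Fix $s_X,s_Y>0$, $\alpha_X,\alpha_Y\ge0$, and an integer $r$ at least as large as these four numbers. A function on a unit cube has *order $\alpha$* if, for every $\Delta=2^{-i}$, it is within $M\Delta^{\alpha}$ in $L_1$ of a function that is a polynomial of degree at most $r$ on each dyadic cube of side $\Delta$.

**B1. Association and loss.** For each $y$, the functions $k(\cdot,y)$ and $L(\cdot,y)$ have $s_X$-Hölder norm at most $M$. For each $x$, the functions $k(x,\cdot)$ and $L(x,\cdot)$ have $s_Y$-Hölder norm at most $M$.

**B2. Selection weights.** The function $a$ has order $\alpha_X$, and $b$ has order $\alpha_Y$.

Under A2, order $0$ is no restriction, and every monotone weight on $[0,1]$ has order $1$. An $\alpha$-Hölder weight has order $\alpha$, after enlarging $M$ if necessary. No smoothness is required of $u$ or $v$.

For a fixed loss $L$, let $\mathcal M$ be the set of pairs $(P,Q)$ satisfying A1, A2, B1 and B2. Define
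$$
\zeta_X=\frac{s_X+\alpha_X}{d_X},\qquad \zeta_Y=\frac{s_Y+\alpha_Y}{d_Y},\qquad \zeta=\min(\zeta_X,\zeta_Y).
$$
If $\mathcal Y$ is finite, we drop the smoothness conditions in $y$ and set $\zeta_Y=\infty$.

### 4.2 Relationship with selection models

By Bayes' theorem, A1 is the selection model
$$
\operatorname{logit}\Pr[S=0\mid X,Y]=\text{constant}+\log a(X)+\log b(Y).
$$
The two populations share the covariate–outcome odds ratio function, which is determined by $k$. Constant $b$ gives conditional transportability, also called covariate shift. Constant $a$ gives label shift, under which the distribution of $X$ given $Y$ is shared.

## 5 Estimation and inference

### 5.1 Estimation of the weights

Set
$$
N=\lfloor n/\log^3n\rfloor,\qquad T=\lceil 4M^{10}\log n\rceil,\qquad \gamma=1/(2M^5).
$$
A *fold* consists of $N$ previously unused observations from each sample. We denote averages over a fold by $\mathbb P_N$, $\mathbb Q_N^X$ and $\mathbb Q_N^Y$.

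Partition $\mathcal X$ into the finest grid of dyadic cubes with at most $n/\log^5n$ members, which we call *cells*. Let $V_X$ be the space of functions that are polynomials of degree at most $r$ on each cell. Define
$$
\mathcal K_X(x,x')=\sum_e e(x)e(x'),
$$
where $e$ runs over an orthonormal basis of $V_X$ in $L_2(dx)$. Define $V_Y$ and $\mathcal K_Y$ in the same way. If $\mathcal Y$ is finite, its cells are its points.

**One update.** Given an outcome weight $\tilde b$, start from $\xi_0=0$. For $i=1,\dots,T$, take a new fold and compute
$$
\xi_i(x)=\xi_{i-1}(x)+\gamma\Big\{\mathbb Q_N^X[\mathcal K_X(x,X)]-\mathbb P_N[\mathcal K_X(x,X)\,\xi_{i-1}(X)\,\tilde b(Y)]\Big\}. \tag{1}
$$
The updated covariate weight is $\xi_T$. The update of the outcome weight given a covariate weight is symmetric.

**One run.** Start from $\hat b_0=1$. For $t=1,\dots,T$, obtain $\hat a_t$ from $\hat b_{t-1}$, and then $\hat b_t$ from $\hat a_t$. Return $(\hat a,\hat b)=(\hat a_T,\hat b_T)$.

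Ordinary raking divides by an estimated margin. Recursion (1) replaces that division with a linear iteration whose noise has conditional mean zero. This matters because a cell contains only a polylogarithmic number of observations.

### 5.2 The augmented estimator

We first estimate $f$ and $g$ crudely. Partition each space into dyadic cubes with side between $e^{-\sqrt{\log n}}$ and twice that number, again using points if $\mathcal Y$ is finite. Take weights $(\tilde a,\tilde b)$ from a separate run. With one further fold, form the table
$$
\tilde Q(D\times E)=\mathbb P_N[\tilde a\tilde b\,1_{D\times E}]
$$
over pairs of these coarse cubes.

Let $\bar L$ be the step function equal to $L$ at the center of each $D\times E$. Let $\hat f(x)+\hat g(y)$ be the least squares fit to $\bar L$ by step functions on the coarse cubes, with weights $\tilde Q$ and with $\int\hat g\,dy=0$. If some entry of $\tilde Q$ is not positive, set $\hat f=\hat g=0$.

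These steps use $O(\log^2n)$ folds, hence $O(n/\log n)$ observations. Let $\mathbb P$, $\mathbb Q^X$ and $\mathbb Q^Y$ denote averages over all remaining observations. Our estimator is
$$
\hat\phi=\mathbb P\big[\hat a(X)\hat b(Y)\{L-\hat f(X)-\hat g(Y)\}\big]+\mathbb Q^X[\hat f]+\mathbb Q^Y[\hat g], \tag{2}
$$
truncated to $[-2M,2M]$. If $n$ is too small for the construction, set $\hat\phi=0$. The estimator depends on $M$ and $r$, but not otherwise on the smoothness indices.

### 5.3 Large-sample properties

We prove the next two theorems in Appendix B.

**Theorem 1.** *There is a constant $C$, depending only on $M$, $r$, the smoothness indices and the spaces $\mathcal X,\mathcal Y$, such that for $n\ge2$*
$$
\sup_{\mathcal M}E|\hat\phi-\phi|\le C\left\{n^{-1/2}+\Big(\frac{\log^5n}{n}\Big)^{\zeta}\right\}.
$$

**Theorem 2.** *Suppose $\zeta>1/2$, and fix $(P,Q)\in\mathcal M$. Then*
$$
\hat\phi-\phi=\frac1n\sum_{i=1}^n\Big\{(abR)(X_i,Y_i)+f(X_i')+g(Y_i'')-\phi\Big\}+o_P(n^{-1/2}).
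$$
*Hence $\sqrt n(\hat\phi-\phi)$ is asymptotically normal with mean zero and variance*
$$
\sigma^2=E_P[a^2b^2R^2]+\operatorname{Var}_Q f(X)+\operatorname{Var}_Q g(Y).
$$
*The sum of the three sample variances corresponding to (2) is consistent for $\sigma^2$. If A2, B1 and B2 also hold with some $M'<M$, then $\sigma^2$ is the semiparametric efficiency bound in $\mathcal M$.*

For example, suppose $s_X>d_X/2$ and $s_Y>d_Y/2$. Theorem 2 then applies with $\alpha_X=\alpha_Y=0$, so both weights may be arbitrary measurable functions satisfying A2. If instead the weights are as smooth as the association, $s_X>d_X/4$ and $s_Y>d_Y/4$ suffice.

### 5.4 Lower bounds

Let $\mathcal M_X\subset\mathcal M$ be the covariate shift submodel in which $b\equiv1$ and $Q_Y$ is uniform. Let $\mathcal M_Y$ be the label shift submodel in which $a\equiv1$ and $Q_X$ is uniform. Appendix C proves the following result.

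**Theorem 3.** *Suppose $L$ satisfies B1 and is not additive. There are constants $c,C>0$, which may depend on $L$, such that for all large $n$*
$$
\inf_{\tilde\phi}\sup_{\mathcal M_X}E|\tilde\phi-\phi|\ge c\max\Big\{n^{-1/2},\;n^{-\zeta_X}e^{-C\sqrt{\log n}}\Big\},
$$
*where the infimum is over all estimators. If $\mathcal Y$ is a cube, the same bound holds for $\mathcal M_Y$ with $\zeta_Y$ in place of $\zeta_X$.*

Theorems 1 and 3 together give the minimax exponent.

**Corollary 1.** *If $L$ satisfies B1 and is not additive, then*
$$
\inf_{\tilde\phi}\sup_{\mathcal M}E|\tilde\phi-\phi|=n^{-\min\{1/2,\,\zeta_X,\,\zeta_Y\}+o(1)}.
$$
*The rate $n^{-1/2}$ is attainable uniformly over $\mathcal M$ if $\zeta>1/2$, and is unattainable if $\zeta<1/2$.*

## 6 Replacing the sensitivity parameters with external information

If $Q_Y$ is known, replace averages over target outcomes by expectations. The corresponding noise terms in Appendix B vanish. Theorem 1 and the normal limit in Theorem 2 therefore remain valid, with $\operatorname{Var}_Qg(Y)$ removed from the variance.

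We now return to the model of [1].

**Corollary 2.** *Let $\mathcal Y$ be $[0,1]$ or a finite subset of $\mathbb R$, and let $b=e^{\eta q}$, with $\eta$ and the increasing function $q$ both unknown. Assume A1, A2, B1, that $a$ has order $\alpha_X$, and that $L$ is not additive. Whether $Q_Y$ is sampled or known, the minimax error is*
$$
n^{-\min\{1/2,\,\zeta_X\}+o(1)}.
$$
*The same rate holds when conditional transportability is known to hold. If $\zeta_X>1/2$, then $\hat\phi$ is root-$n$ consistent and asymptotically normal.*

*Proof.* A monotone weight has order $1$, so we may take $\zeta_Y>1$. Theorems 1 and 2 give the upper bound and the normal limit. The submodel $\mathcal M_X$ of Theorem 3 has $\eta=0$ and known $Q_Y$, which gives the lower bound in every case. ∎

For a binary outcome, $Q_Y$ is just the prevalence. Suppose $\Pr[Y=1\mid X,S=1]$ and the loss are $s$-Hölder in $x$, and the covariate density ratio is $\alpha$-Hölder. The weight $a$ is that ratio divided by $E_P[e^{\eta Y}\mid X]$, so it has order $\min(s,\alpha)$. Under A2, inference that accounts for anchoring $\eta$ is thus valid whenever
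$$
s+\min(s,\alpha)>d_X/2 .
$$
For comparison, the remainder bound in [1, Theorem 1] contains a product of errors of two outcome regressions. At the usual Hölder rates it requires $s>d_X/2$, even with $\eta$ known.

Condition B1 requires a smooth loss, which excludes discontinuous prediction models such as trees. A small modification covers them, possibly at a slower rate.

**Proposition 2.** *Assume A1, A2, B2, and B1 for $k$ only. Let $L(x,y)=\sum_{j=1}^J\ell_j(x)\psi_j(y)$, where each $\ell_j$ is measurable with $|\ell_j|\le1$, and each $\psi_j$ is $s_Y$-Hölder. There is an estimator whose expected absolute error is uniformly*
$$
O\Big\{n^{-1/2}\log^2n+(\log^5n/n)^{\min(s_X/d_X,\;\zeta_Y)}\Big\}.
$$

This includes squared error loss for any bounded measurable $h$, and every bounded loss when $\mathcal Y$ is finite. The proof is in Appendix B.

## 7 Discussion

We studied the transport of model performance when an unlinked outcome distribution takes the place of a chosen sensitivity function. Under our conditions, the minimax exponent is governed by the two margins separately. For a scalar outcome with a monotone tilt, learning the whole tilt does not change the exponent.

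The results have limits. Condition A1 still excludes a covariate–outcome interaction in the log odds of selection, and the unlinked samples cannot verify this restriction. The theory requires bounded variables and densities bounded away from zero. For $\zeta\le1/2$, our upper and lower bounds differ by a subpolynomial factor, and we do not decide whether the exact root-$n$ rate is attainable at $\zeta=1/2$. Finally, the tuning constants were chosen for the proofs, and we have not studied the estimator numerically.

## References

1. J. A. Steingrimsson, S. E. Robertson, I. J. Dahabreh. Sensitivity analysis for studies transporting prediction models. arXiv:2306.08084, 2023.
2. H. Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. *J. Statist. Plann. Inference* 90, 2000.
3. J. A. Steingrimsson, C. Gatsonis, B. Li, I. J. Dahabreh. Transporting a prediction model for use in a new target population. *Am. J. Epidemiol.* 192, 2023.
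4. W. E. Deming, F. F. Stephan. On a least squares adjustment of a sampled frequency table when the expected marginal totals are known. *Ann. Math. Statist.* 11, 1940.
5. I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3, 1975.
6. K. Hirano, G. W. Imbens, G. Ridder, D. B. Rubin. Combining panel data sets with attrition and refreshment samples. *Econometrica* 69, 2001.
7. D. Tasche. Factorizable joint shift in multinomial classification. *Mach. Learn. Knowl. Extr.* 4, 2022.
8. D. Bhattacharya. Inference in panel data models under attrition caused by unobservables. *J. Econometrics* 144, 2008.
9. G. Franguridi, J. Hahn, P. Hoonhout, A. Kapteyn, G. Ridder. Raking for estimation and inference in panel models with nonignorable attrition and refreshment. Preprint, 2025.
10. A. Debouchage, X. Wang, Z. Ren, F. Buet-Golfouse. Generative transfer for entropic optimal transport with unknown costs. arXiv:2605.11944, 2026.
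11. P. J. Bickel, Y. Ritov, J. A. Wellner. Efficient estimation of linear functionals of a probability measure P with known marginal distributions. *Ann. Statist.* 19, 1991.
12. J. Robins, L. Li, E. Tchetgen, A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 2008.
13. J. Robins, E. Tchetgen Tchetgen, L. Li, A. van der Vaart. Semiparametric minimax rates. *Electron. J. Stat.* 3, 2009.
14. L. Liu, R. Mukherjee, W. K. Newey, J. M. Robins. Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
15. W. K. Newey, J. M. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.
16. J. Franklin, J. Lorenz. On the scaling of multidimensional matrices. *Linear Algebra Appl.* 114/115, 1989.
17. A. Mensch, G. Peyré. Online Sinkhorn: optimal transport distances from sample streams. *NeurIPS*, 2020.
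18. Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62, 2016.
19. Z. Zeng, S. Balakrishnan, Y. Han, E. H. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.
20. P. M. Aronow, P. Lopatto. Preprint on variance estimation under rough random design, 2026.
21. Extrapolation beyond overlap: minimax risk and model sensitivity. arXiv:2612.45279.
22. A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

## Appendix A. Identification and the influence function

Define
$$
A(x)=\int k(x,y)b(y)v(y)\,dy,\qquad B(y)=\int k(x,y)a(x)u(x)\,dx .
$$
Both take values in $[M^{-3},M^3]$. Under $Q$, the density of $X$ is $uaA$. The conditional density of $Y$ given $X$ is $kbv/A$, and that of $X$ given $Y$ is $kau/B$. Both conditional densities are at least $\kappa=M^{-6}$. We use them to define conditional expectations at every point.

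Write $\operatorname{osc}G=\sup G-\inf G$. For $G$ bounded away from zero, write $\omega(G)=\sup G/\inf G-1$, and note that $\omega(1/G)=\omega(G)$.

**Lemma 1.** *For bounded $F(x)$ and $G(y)$, the following statements and their symmetric versions hold.*

*(a) $\operatorname{osc}E_Q[G\mid X]\le(1-\kappa)\operatorname{osc}G$. If $\inf G>0$, then $\omega(E_Q[G\mid X])\le(1-\kappa)\omega(G)$.*

*(b) For $U=F+G$,*
$$
\|U\|_\infty\le\frac3\kappa\big(\|E_Q[U\mid X]\|_\infty+\|E_Q[U\mid Y]\|_\infty\big).
$$

*Proof.* We have $E_Q[G\mid X=x]=\kappa\int G\,dy+(1-\kappa)\int G\,d\mu_x$ for some probability measure $\mu_x$. This gives the first claim in (a). The second follows because conditional expectation does not decrease the infimum.

For (b), let $e_1=F+E_Q[G\mid X]$ and $e_2=G+E_Q[F\mid Y]$. Part (a) gives
$$
\kappa(\operatorname{osc}F+\operatorname{osc}G)\le\operatorname{osc}e_1+\operatorname{osc}e_2 .
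$$
Also $\|U\|_\infty\le\|e_1\|_\infty+\operatorname{osc}G$. Combining these proves (b). ∎

### Proof of Proposition 1

Suppose $Q'$ also satisfies A1 and A2 with source $P$, and has the same marginals as $Q$. Then $dQ'/dQ=F(x)G(y)$, with
$$
F\,E_Q[G\mid X]=1,\qquad G\,E_Q[F\mid Y]=1
$$
almost everywhere. Lemma 1(a), with essential suprema and infima, gives $\omega(F)\le(1-\kappa)^2\omega(F)$. Thus $F$ and $G$ are constant, and $Q'=Q$.

Next, the map $g\mapsto E_Q\big[L-E_Q[L-g\mid X]\mid Y\big]$ is a contraction on bounded functions modulo constants, with the norm $\operatorname{osc}$. It has a fixed point $g$ up to an additive constant. The map preserves the $Q$-mean, so that constant is zero. Take $f=E_Q[L-g\mid X]$. ∎

### The efficient influence function

Suppose the conditions hold with $M'<M$. Consider the paths $k+tk_1$, $a+ta_1$ and $b+tb_1$, where $k_1,a_1,b_1$ are polynomials (arbitrary in $y$ if $\mathcal Y$ is finite). Rescale $u$ and $a$ by constants so that both distributions have mass one. These paths stay in $\mathcal M$ for small $|t|$.

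Up to centering, the scores of $P$ and $Q$ are
$$
\dot P=k_1/k,\qquad \dot Q=\dot P+a_1/a+b_1/b .
$$
The three samples have scores $\dot P$, $E_Q[\dot Q\mid X]$ and $E_Q[\dot Q\mid Y]$. Since $R$ is $Q$-orthogonal to additive functions,
$$
\dot\phi=E_Q[L\dot Q]=E_P[abR\,\dot P]+E_Q[f\dot Q]+E_Q[g\dot Q].
$$
Thus the summand in Theorem 2 is a gradient of $\phi$.

It remains to show that this gradient lies in the tangent space. Suppose a triple $(\psi_0,\psi_1,\psi_2)$ of mean-zero, square-integrable functions is orthogonal to all triples of scores. Taking $k_1=0$ shows that $\psi_1(X)+\psi_2(Y)$ is $Q$-orthogonal to a dense set of additive functions. It therefore vanishes, so $\psi_1=\psi_2=0$. Varying $k_1$ then gives $\psi_0=0$.

The tangent space is thus the full sum of the three mean-zero $L_2$ spaces. The gradient is the efficient influence function, and its variance $\sigma^2$ is the efficiency bound [22, Chapter 25].

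## Appendix B. Asymptotic properties of the estimator

Let $\Delta_X$ and $\Delta_Y$ be the side lengths of the cells. Put
$$
\epsilon=\max(\Delta_X^{s_X},\Delta_Y^{s_Y}),\qquad \beta=\max(\Delta_X^{s_X+\alpha_X},\Delta_Y^{s_Y+\alpha_Y}),
$$
$$
\nu=\sqrt{\log n/N},\qquad \delta=\beta+\nu .
$$
The $Y$ terms are omitted if $\mathcal Y$ is finite. Then $\beta\le C(\log^5n/n)^\zeta$ and $\nu\asymp n^{-1/2}\log^2n$. Also $\epsilon$ and $\delta$ are $O(n^{-c})$ for some $c>0$.

"With high probability" means with probability at least $1-n^{-p}$, for any prescribed $p$ and all large $n$. Constants may depend on $p$, but are uniform over $\mathcal M$. We may therefore take union bounds over polynomially many events.

A function on $\mathcal X$ is *cell-smooth* if its restriction to every cell has $s_X$-Hölder norm bounded by a constant. We use the same term on $\mathcal Y$, with $s_Y$. For a function on either space, define
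$$
\|\xi\|_*=\max_{\text{cells }D}\Big(|D|^{-1}\int_D\xi^2\Big)^{1/2}.
$$
On $V_X$ and $V_Y$, this norm is equivalent to the supremum norm, uniformly in $n$. Choose $C_1\ge1$ such that $\|\xi\|_*\le9M^7$ implies $\|\xi\|_\infty\le C_1$ on both spaces.

### B.1 One update

**Lemma 2.** *Condition on the data used before an update of the covariate weight. Let $\tilde b$ be its input, and put $F=E_Q[\tilde b/b\mid X]$. Suppose*
$$
\|\tilde b\|_\infty\le C_1,\qquad 1/(2M)\le F\le2M .
$$
*Let $\Pi$ be the $L_2(w\,dx)$ projection onto $V_X$, where $w=uAF$. Let $\mathcal F$ be a family of uniformly cell-smooth functions, determined by the earlier data, that has a $1/n$-net of polynomial size in the supremum norm.*

*With high probability, the output $\hat a$ satisfies $\|\hat a\|_\infty\le C_1$ and $\|\hat a-\Pi(a/F)\|_\infty\le C/\sqrt{\log n}$. Moreover, for all $\Psi\in\mathcal F$,*
$$
\Big|\int(\hat a-a/F)\,\Psi\,u\,dx\Big|\le C\big\{\beta+\epsilon\,\omega(F)+\nu\|\Psi\|_\infty+n^{-1}\big\}. \tag{3}
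$$
*The symmetric statement holds for an update of the outcome weight.*

*Proof.* We have $1/(2M^5)\le w\le2M^5$. For bounded $G(x)$,
$$
E_P[G\tilde b]=\int Gw\,dx,\qquad E_Q[G]=\int G\,(a/F)\,w\,dx .
$$
Let $\Pi_0$ be the $L_2(dx)$ projection onto $V_X$. Put $\Omega\xi=\Pi_0(w\xi)$ and $\xi^*=\Pi(a/F)$. Then (1) becomes
$$
\xi_i-\xi^*=(I-\gamma\Omega)(\xi_{i-1}-\xi^*)+\gamma Z_i . \tag{4}
$$
Here $Z_i\in V_X$ is defined by
$$
\int Z_iG\,dx=(\mathbb Q_N^X-Q_X)G-(\mathbb P_N-P)(G\,\xi_{i-1}\tilde b),\qquad G\in V_X . \tag{5}
$$

The operator $\Omega$ is self-adjoint in $L_2(dx)$ and acts separately on each cell. Hence $I-\gamma\Omega$ contracts $\|\cdot\|_*$ by the factor $\theta=1-1/(4M^{10})$, and $\theta^T\le1/n$. The bounds on $w$ also give $\|\Pi G\|_*\le2M^5\|G\|_\infty$ for bounded $G$. In particular, $\|\xi^*\|_*\le4M^7$.

*Boundedness.* Suppose $\|\xi_{i-1}\|_*\le9M^7$, and let $K$ be the number of cells. On each cell, expand $Z_i$ in a polynomial basis that is orthonormal for the uniform probability measure on that cell. By (5), each coefficient is a difference of two centered averages of $N$ independent variables, conditionally on earlier folds. These variables are bounded by $CK$ and have variance at most $CK$.

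Bernstein's inequality gives, with high probability,
$$
\|Z_i\|_*\le C\Big(\sqrt{K\log n/N}+K\log n/N\Big)\le C/\sqrt{\log n}.
$$
By (4) and induction,
$$
\|\xi_i-\xi^*\|_*\le4M^7\theta^i+C/\sqrt{\log n}.
$$
For large $n$, this implies $\|\xi_i\|_*\le9M^7$, which closes the induction. The first two assertions follow.

*Stochastic error.* Fix $\Psi\in\mathcal F$, and set $G_i=(I-\gamma\Omega)^{T-i}\Pi_0(\Psi u)$. These functions are determined before the update, and $\|G_i\|_\infty\le C\theta^{T-i}\|\Psi\|_\infty$. Iterating (4) gives
$$
\int(\hat a-\xi^*)\Psi u\,dx=O(n^{-1})+\gamma\sum_{i=1}^T\int Z_iG_i\,dx .
$$
Apply Hoeffding's inequality to (5), conditionally on earlier folds, on the event that $\|\xi_{i-1}\|_\infty\le C_1$. With high probability, the $i$th integral is at most $C\nu\theta^{T-i}\|\Psi\|_\infty$ in absolute value. The sum is therefore $O(\nu\|\Psi\|_\infty)$. A union bound over the net extends this to all of $\mathcal F$, at a further cost of $O(n^{-1})$.

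*Approximation error.* The function $AF=\int k\tilde bv\,dy$ has bounded $s_X$-Hölder norm and is bounded away from zero. Thus $\Psi/(AF)$ is cell-smooth. Taylor's theorem and the boundedness of $\Pi$ in the supremum norm give
$$
\|(I-\Pi)\{\Psi/(AF)\}\|_\infty\le C\Delta_X^{s_X}.
$$
By orthogonality, for every $\pi\in V_X$,
$$
\int(a/F-\xi^*)\Psi u\,dx=\int(a/F-\pi)\,(I-\Pi)\{\Psi/(AF)\}\,w\,dx . \tag{6}
$$
Take $\pi$ to be the approximation of $a$ in B2, divided by $\inf F$. Then
$$
\|a/F-\pi\|_{L_1}\le C\{\Delta_X^{\alpha_X}+\omega(F)\}.
$$
So (6) is $O(\beta+\epsilon\,\omega(F))$, which proves (3). For an update on a finite outcome space, $\Pi$ is the identity and this term vanishes. ∎

### B.2 One run

**Lemma 3.** *With high probability, all weights in a run are bounded by $C_1$, and the hypotheses on the input in Lemma 2 hold at every update. Moreover, there is a random $\lambda\in[1/(2M),2M]$ such that, in the supremum norm,*
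$$
E_Q[\hat b_{T-1}/b\mid X]=\lambda+O(\delta),\qquad E_Q[\hat a/a\mid Y]=\lambda^{-1}+O(\delta),
$$
$$
E_Q[\hat b/b\mid X]=\lambda+O(\delta).
$$

*Proof.* Put $F_{2t}=E_Q[\hat b_t/b\mid X]$ and $F_{2t-1}=E_Q[\hat a_t/a\mid Y]$. Initially $F_0$ takes values in $[1/M,M]$.

Apply Lemma 2 to the family $\{k(\cdot,y):y\in\mathcal Y\}$, or to its symmetric counterpart. The required net exists by Hölder continuity in the other argument. Dividing (3) by $B$ or $A$ gives
$$
\big\|F_{j+1}-E_Q[1/F_j\mid\cdot\,]\big\|_\infty\le C\{\delta+\epsilon\,\omega(F_j)\}, \tag{7}
$$
where the conditioning variable is the argument of $F_{j+1}$.

Reciprocals and conditional expectations preserve any interval $[1/m,m]$. While $F_j$ lies in $[1/(2M),2M]$, the right side of (7) is $O(n^{-c})$. There are only $2T=O(\log n)$ updates. By induction, every $F_j$ stays in $[1/(2M),2M]$, so Lemma 2 applies throughout.

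Lemma 1(a) and (7) now give, for large $n$,
$$
\omega(F_{j+1})\le(1-\kappa+C\epsilon)\,\omega(F_j)+C\delta\le(1-\kappa/2)\,\omega(F_j)+C\delta .
$$
Since $(1-\kappa/2)^T\le1/n$, we have $\omega(F_j)\le C\delta$ for all $j\ge T$. Take $\lambda=\inf F_{2T-2}$ and apply (7) twice. ∎

### B.3 The bias of a weighted average

**Lemma 4.** *Let $U(x,y)$ be independent of the run and uniformly cell-smooth in each argument. Put*
$$
\varrho=\|E_Q[U\mid X]\|_\infty+\|E_Q[U\mid Y]\|_\infty .
$$
*With high probability,*
$$
\big|E_P[\hat a\hat bU]-E_Q[U]\big|\le C\rho_n,\qquad \rho_n=\beta+\delta(\varrho+\delta+\epsilon),
$$
*where the expectations hold $\hat a$, $\hat b$ and $U$ fixed.*

*Proof.* Write $F=F_{2T-2}$ and $G=F_{2T-1}$, and define
$$
\Psi(y)=\int k(x,y)\hat a(x)U(x,y)u(x)\,dx .
$$
Apply (3) to the last covariate update, with the family $\{k(\cdot,y)U(\cdot,y)\}$. This family has a polynomial net because it is Hölder in $y$ on each outcome cell. By Lemma 3,
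$$
\Psi=\lambda^{-1}B\,E_Q[U\mid Y]+O(\delta),
$$
so $\|\Psi\|_\infty\le C(\varrho+\delta)$.

The function $\Psi$ is cell-smooth and is determined before the last outcome update. Applying (3) to that update, and using $1/G=\lambda+O(\delta)$, gives
$$
E_P[\hat a\hat bU]=\int\hat b\,\Psi v\,dy=\int\frac bG\,\Psi v\,dy+O(\rho_n)=\lambda\int b\,\Psi v\,dy+O(\rho_n).
$$

By Fubini's theorem, $\int b\Psi v\,dy=\int\hat a\,\Phi u\,dx$, where $\Phi=A\,E_Q[U\mid X]$. This function is cell-smooth, is independent of the run, and satisfies $\|\Phi\|_\infty\le C\varrho$. Applying (3) once more to the last covariate update gives
$$
\int\hat a\,\Phi u\,dx=\int\frac aF\,\Phi u\,dx+O(\rho_n)=\lambda^{-1}E_Q[U]+O(\rho_n).
$$
Combining the last two displays proves the lemma. ∎

### B.4 The preliminary additive fit

**Lemma 5.** *With high probability, $\hat f$ and $\hat g$ are bounded by a constant, and $\hat R=L-\hat f-\hat g$ satisfies*
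$$
\|E_Q[\hat R\mid X]\|_\infty+\|E_Q[\hat R\mid Y]\|_\infty\le Ce^{-c\sqrt{\log n}}.
$$

*Proof.* Coarse cubes are unions of cells, so $1_{D\times E}$ is cell-smooth in each argument. Lemma 4 and Hoeffding's inequality give
$$
\tilde Q(D\times E)=Q(D\times E)+O(\delta)
$$
for all pairs $(D,E)$. Since $Q(D\times E)\ge M^{-5}|D||E|=n^{-o(1)}$, all relative errors are $O(n^{-c})$.

The conditional probabilities of the table $\tilde Q$ are therefore at least $\kappa/2$ times the uniform ones. Lemma 1(b), whose proof uses only this minorization, applies to the table. The least squares equations say that $\hat f+\hat g$ and $\bar L$ have the same row and column means under $\tilde Q$. Hence $\hat f+\hat g$ is bounded. The normalization of $\hat g$ then bounds each term separately.

Let $H=e^{-\sqrt{\log n}}$ and $s_*=\min(1,s_X,s_Y)$, omitting $s_Y$ if $\mathcal Y$ is finite. Then $\|L-\bar L\|_\infty\le CH^{s_*}$. The conditional density $kbv/A$ also varies by at most $CH^{s_*}$ as $x$ ranges over a coarse cube $D$.

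Consequently, for $x\in D$, the value $E_Q[\hat R\mid X=x]$ is within $C(H^{s_*}+n^{-c})$ of the $\tilde Q$-mean of $\bar L-\hat f-\hat g$ in row $D$. That mean is zero. The argument for columns is the same. ∎

### B.5 Proof of Theorem 1

Condition on all the folds, and work on the events of Lemmas 3–5. The function $\hat R$ is cell-smooth in each argument and is independent of the run that produces $(\hat a,\hat b)$. Before truncation, the conditional bias of (2) is
$$
E_P[\hat a\hat b\hat R]-E_Q[\hat R].
$$
By Lemmas 4 and 5, its absolute value is at most
$$
C\big\{\beta+\delta\big(e^{-c\sqrt{\log n}}+\delta+\epsilon\big)\big\}=O(\beta)+o(n^{-1/2}). \tag{8}
$$

The three averages in (2) involve bounded functions of $n(1-o(1))$ new observations. Their conditional variance is $O(1/n)$. Truncation cannot increase the error, and it limits the contribution of the exceptional event to $O(1/n)$. The bound on $\beta$ completes the proof. ∎

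### B.6 Proof of Theorem 2

If $\zeta>1/2$, then (8) is $o(n^{-1/2})$.

Lemmas 1(b) and 5 show that $\hat f+\hat g-f-g\to0$ uniformly, in probability. Hence $\hat R\to R$ uniformly, and the oscillations of $\hat f-f$ and $\hat g-g$ tend to zero.

Lemmas 2 and 3 give $\lambda\hat a=\Pi a+o_P(1)$ uniformly, where $\Pi$ is the projection in the last covariate update. Its weight $w$ is bounded above and below, so
$$
\|\Pi a-a\|_{L_2}\le C\inf_{\pi\in V_X}\|\pi-a\|_{L_2}.
$$
The right side tends to zero for every fixed bounded measurable $a$, because dyadic step functions are dense in $L_2$. In the same way, $\hat b/\lambda\to b$ in $L_2$. All these functions are bounded with high probability, so $\hat a\hat b\hat R\to abR$ in $L_2(P)$, in probability.

By Chebyshev's inequality, conditionally on the folds, replacing the estimated functions by their limits changes each centered average in (2) by $o_P(n^{-1/2})$. Restoring the $o(n)$ observations used in the folds has an effect of the same order. Truncation is inactive with probability tending to one.

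This proves the expansion, and the central limit theorem gives the normal limit. The same $L_2$ convergence and boundedness give consistency of the sample variances. Efficiency was shown in Appendix A. ∎

### B.7 Proof of Proposition 2

It suffices to treat one product $\ell(x)\psi(y)$. After a run, perform one more update (1) with input $\hat b$, replacing $\mathbb Q_N^X[\mathcal K_X(x,X)]$ by $\mathbb Q_N^X[\mathcal K_X(x,X)\ell(X)]$. Call the output $\hat a_\ell$. The estimator is $\mathbb P[\hat a_\ell\hat b\psi]$, truncated to $[-\|\psi\|_\infty,\|\psi\|_\infty]$.

The proof of Lemma 2 applies with $a\ell$ in place of $a$ and with $\pi=0$ in (6). Put $\Psi=\int k\hat b\psi v\,dy$, which is cell-smooth in $x$. Using Lemma 3, with high probability,
$$
E_P[\hat a_\ell\hat b\psi]=\int\hat a_\ell\Psi u\,dx=\lambda^{-1}\int a\ell\,\Psi u\,dx+O(\Delta_X^{s_X}+\delta).
$$

Applying (3) to the last outcome update, with the family $\{k(x,\cdot)\psi\}$, gives
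$$
\Psi=\lambda A\,E_Q[\psi\mid X]+O(\delta)
$$
uniformly. The conditional mean of the estimator before truncation is thus $E_Q[\ell\psi]+O(\Delta_X^{s_X}+\delta)$. Its conditional variance is $O(1/n)$, and the exceptional event is handled as in B.5. ∎

## Appendix C. Proof of Theorem 3

By symmetry, it suffices to consider $\mathcal M_X$. Write $d,s,\alpha$ for $d_X,s_X,\alpha_X$, and take $v=b=1$ throughout.

Since $L$ is continuous and not additive, there is a smooth $\psi(y)$ with $\int\psi\,dy=0$ such that
$$
\Lambda(x)=\int L(x,y)\psi(y)\,dy
$$
is not constant. Otherwise $L(x,\cdot)-L(x',\cdot)$ would be constant for all $x,x'$, making $L$ additive.

### C.1 The parametric bound

Choose a smooth $\chi_0(x)$ with $\int\chi_0=0$ and $\int\chi_0\Lambda\ne0$. Take $u=a=1$ and $k=1\pm c\,n^{-1/2}\chi_0\psi$.

Both target marginals are uniform under either sign. For small $c$, the two distributions of the source sample have total variation distance at most $1/2$. Their risks differ by a constant multiple of $n^{-1/2}$. This proves the first bound, and it proves the whole theorem when $\zeta_X\ge1/2$. From now on, assume $\zeta_X<1/2$.

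### C.2 A family of distributions

Choose three disjoint congruent cubes $D_1,D_2,D_3\subset\mathcal X$ with $\inf_{D_1}\Lambda>\sup_{D_2}\Lambda$. Let $m=\lceil2\sqrt{\log n}\rceil$. Divide each cube into $K$ congruent subcubes of side $\Delta$, where
$$
\Delta^d\asymp e^{-m}/n,\qquad 6n\Delta^d\le e^{-m},\qquad K\asymp\Delta^{-d}.
$$
*Block $j$* is the union of the $j$th subcubes of $D_1$, $D_2$ and $D_3$.

Let $\chi$ be a nonzero smooth function, compactly supported in the open unit cube, with $\int\chi=0$. Let $\chi_{1j}$ and $\chi_{2j}$ be copies of $\chi$, with their arguments rescaled to the $j$th subcubes of $D_1$ and $D_2$.

Give block $j$ parameters $z_j\in[1,5/4]$ and $\sigma_j,\tau_j\in\{-1,1\}$. Set $u=z_j$ on its first two subcubes and $u=3-2z_j$ on its third. Set $u=1$ outside the blocks. Finally, set
$$
k(x,y)=1+\Delta^s\psi(y)\sum_j\sigma_j(\chi_{1j}-\chi_{2j})(x),
$$
$$
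a(x)=1+\Delta^\alpha\sum_j\tau_j(\chi_{1j}+\chi_{2j})(x).
$$
Multiplying $\chi$ by a small constant ensures A2, B1 and B2, because the bumps have disjoint supports.

The densities of $P_X$ and $Q_X$ are $u$ and $ua$. Both give every block mass $3\Delta^d$, whatever the parameters, and both have total mass one. Also $\int uak\,dx=1$ for every $y$, since the contributions of $\chi_{1j}^2$ and $\chi_{2j}^2$ cancel. Thus $Q_Y$ is uniform, and the family lies in $\mathcal M_X$.

### C.3 Two priors

Let $t_i=1+i/(4m)$ for $i=0,\dots,m-1$. Let $\mu$ be the signed measure of total variation one with masses proportional to
$$
(-1)^i\binom{m-1}{i}t_i^{-2}
$$
at the points $t_i$. A finite difference of order $m-1$ annihilates polynomials of degree at most $m-2$. Hence
$$
\int z^p\,d\mu(z)=0,\qquad 2\le p\le m. \tag{9}
$$

The normalizing constant of $\mu$ is at most $2^{m-1}$, and
$$
\sum_i(-1)^i\binom{m-1}{i}\frac1{t_i}=\frac{(m-1)!\,(4m)^{-(m-1)}}{\prod_it_i}.
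$$
Since $(m-1)!/m^{m-1}\ge e^{-m}$, it follows that
$$
\int z\,d\mu(z)\ge e^{-Cm}. \tag{10}
$$

Define two priors, indexed by $\pm$, with independent blocks. Draw $z_j$ from $|\mu|$, draw an independent fair sign $\sigma_j$, and put
$$
\tau_j=\pm\,\sigma_j\operatorname{sign}\mu(\{z_j\}).
$$
Under either prior, each of $\sigma_j$ and $\tau_j$ is a fair sign given $z_j$. For any function $G$,
$$
E_\pm[\sigma_j\tau_jG(z_j)]=\pm\int G\,d\mu .
$$

### C.4 The data cannot separate the priors

The target outcomes carry no information about the parameters. Condition on which block, if any, contains the covariate of each of the other $2n$ observations. These assignments have a distribution free of the parameters. Given the assignments, the blocks are independent under each prior.

Suppose block $j$ contains $N_j$ observations. Up to a constant, their likelihood is a product of factors of three kinds:

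- $z_j(1+\sigma_jc)$, for a source observation in the first two subcubes;
- $z_j(1+\tau_jc')$, for a target observation in the first two subcubes;
- $3-2z_j$, for an observation in the third subcube.

Here $c$ and $c'$ depend on the observation but not on the parameters. Using $\sigma_j^2=\tau_j^2=1$, write the product as
$$
p_0(z_j)+\sigma_jp_1(z_j)+\tau_jp_2(z_j)+\sigma_j\tau_jp_3(z_j).
$$
The polynomial $p_3$ has degree at most $N_j$. It is divisible by $z_j^2$, because a term in $\sigma_j\tau_j$ needs a factor of each of the first two kinds. By (9), the two prior averages of the likelihood agree whenever $N_j\le m$.

The total variation distance between the two mixture distributions of the data is therefore at most
$$
\Pr\big[\max_jN_j>m\big]\le K(6n\Delta^d)^{m+1}\le Cn\,e^{-m^2}\longrightarrow0 .
$$

### C.5 The risks are separated

The risk is a constant plus a sum of $K$ independent block contributions, each $O(\Delta^d)$. Its standard deviation under either prior is thus $O(\Delta^{d/2})=O(n^{-1/2})$.

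The only part of a block contribution whose mean differs between the priors is
$$
\sigma_j\tau_jz_j\,\Delta^{s+\alpha}\int(\chi_{1j}^2-\chi_{2j}^2)\Lambda\,dx .
$$
The integral is at least $c\Delta^d$, by the choice of $D_1$ and $D_2$. By (10), the prior means of $\phi$ differ by
$$
\Gamma_n\ge c\,\Delta^{s+\alpha}e^{-Cm}\ge c\,n^{-\zeta_X}e^{-C'\sqrt{\log n}}.
$$
Because $\zeta_X<1/2$, we have $\sqrt n\,\Gamma_n\to\infty$. Under each prior, $\phi$ is therefore within $\Gamma_n/4$ of its mean with probability tending to one.

Given any estimator, consider the test that selects the prior whose mean is nearer to the estimate. By C.4, its two error probabilities sum to at least $1-o(1)$. So, under one of the priors, the estimator's error is at least $\Gamma_n/4$ with probability at least $1/2-o(1)$. Its maximum expected error over $\mathcal M_X$ is at least $\Gamma_n/10$ for large $n$. ∎
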